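# Nearly tight inapproximability for TSP satisfying a biased and relaxed triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `Biased-TSP`, the edges across a 2-partition of a metric instance are scaled up by a bias factor β. Mohan, Ramani and Mishra approximated this problem within a constant independent of β. We show that, unless P = NP, no such constant exists when the unscaled costs satisfy only the τ-relaxed triangle inequality, for any fixed τ > 1. If β is fixed and common to all edges across the partition, the best polynomial time factor is then Θ(τβ). If β is unbounded, then approximating $n$-vertex instances within $n^{\log_2\tau-\delta}$ is NP-hard for every δ > 0, and we give an $O((n/\log n)^{\log_2\tau})$-factor algorithm.

*Keywords:* TSP; Biased triangle inequality; Relaxed triangle inequality; Hardness of approximation

## 1. Introduction

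An instance of the Traveling Salesman Problem (TSP) consists of a complete undirected graph $G=(V,E)$ on $n\ge 3$ vertices and a positive cost $c(e)$ for each edge. The task is to find a cheapest Hamiltonian tour. For arbitrary costs no constant approximation factor is possible unless P = NP [18]. Under the triangle inequality, Christofides' algorithm achieves 3/2 [7].

Constant factors survive two quite different weakenings of the triangle inequality. The first is the $\triangle_\tau$-inequality of Andreae and Bandelt [3],
$$c(u,w)\le \tau\,(c(u,v)+c(v,w))\qquad\text{for all }u,v,w\in V,$$
where $\tau\ge1$. The resulting problem, the $\triangle_\tau$-TSP, can be approximated within $4\tau$ [4]. The second is the biased triangle inequality of Mohan, Ramani and Mishra [12], in which the edges across one cut of a metric instance are made arbitrarily more expensive. They approximate this problem, the `Biased-TSP`, within 7/2, however large the bias is.

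In this paper we ask how far the metric hypothesis in the theorem of Mohan et al. can be relaxed. The two results above suggest that their theorem should extend to the $\triangle_\tau$-inequality with a factor depending only on τ. We prove that, unless P = NP, it does not extend to any fixed $\tau>1$, and we give nearly matching bounds on what is lost.

### 1.1. Problem definition

Let $c$ satisfy the $\triangle_\tau$-inequality and let $\mathcal P=\{V_1,V_2\}$ be a 2-partition of $V$. An edge with one end in each part is a *cross-edge*. Given bias factors $\beta(u,v)\ge1$ on the cross-edges, put
$$\hat c(u,v)=\begin{cases}\beta(u,v)\,c(u,v)&\text{if }(u,v)\text{ is a cross-edge},\\ c(u,v)&\text{otherwise.}\end{cases}\tag{1}$$
The `Biased-`$\triangle_\tau$`-TSP` asks, given $(G,\mathcal P,\hat c)$, for a Hamiltonian tour of minimum $\hat c$-cost. The bias is *uniform* if all cross-edges have the same factor β. The case $\tau=1$ is the `Biased-TSP`, and the case $\beta=1$ is the $\triangle_\tau$-TSP.

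A concrete example is given by points of two types in the plane. A move costs the square of its length, and β times as much if it changes the type. Here $\tau=2$. More generally, the $p$-th power of a metric, $p\ge1$, satisfies the $\triangle_\tau$-inequality with $\tau=2^{p-1}$ (see [5]).

Our lower bounds use uniform bias and hold even if $c$ and β are known. Our main algorithm allows arbitrary bias and, as in [12], sees only $\mathcal P$ and $\hat c$.

### 1.2. Related work

Mohan et al. [12] introduced the `Biased-TSP`. They showed that the double-tree and Christofides' algorithms can lose a factor growing with β, and they removed this dependence by a more careful short-cutting. Zhao, Duong, Hong and Shin [19] improved the factor 7/2 to $2\alpha+\varepsilon$, where $\alpha<3/2$ is the best known factor for the metric TSP [10]. Zhao et al. [20] obtained the factor $\alpha k+1$ for any fixed number $k$ of parts. All these guarantees are independent of β, and all assume that $c$ is a metric.

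For the $\triangle_\tau$-TSP, Mömke [11] obtained the factor $3(\tau+\tau^2)/4$, which improves on $4\tau$ for small τ. Bender and Chekuri [4] proved that a factor $1+\varepsilon\tau$ is NP-hard to achieve, for some $\varepsilon>0$. De Berg et al. [5] gave a 5-factor algorithm for squared Euclidean distances in the plane. To our knowledge, the only earlier lower bounds for the `Biased-`$\triangle_\tau$`-TSP` are those inherited from the $\triangle_\tau$-TSP, and they grow with neither β nor $n$.

Böckenhauer et al. [6] call an approximation algorithm *stable* if, on instances outside its intended class, its factor is bounded in terms of their distance from that class. They showed that Christofides' algorithm is not stable with respect to τ, and they modified it to obtain a stable algorithm. Our results rule out any such modification for the `Biased-TSP`, unless P = NP.

### 1.3. Our results

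Throughout, logarithms are to base 2 and $\gamma=\log\tau$. The lower bounds in the following list assume P ≠ NP.

1. For fixed $\tau>1$ and fixed uniform bias β, the best approximation factor is $\Theta(\tau\beta)$ (Theorem 1). The hidden constants are absolute, so the lower bound does not deteriorate as τ approaches 1.
2. For fixed $\tau>1$ and unbounded bias, the factor $n^{\gamma-\delta}$ is unattainable for every $\delta>0$ (Theorem 2), while $O((n/\log n)^\gamma)$ is attainable (Theorem 5). For $\tau=2$, the lower bound already holds for squared Euclidean distances in the plane (Theorem 3).
3. Let $\tau=\tau(n)$ be computable in time polynomial in $n$, and let the bias be unbounded. A constant factor is attainable if $(\tau(n)-1)\log n$ is bounded, and is not attainable if this quantity tends to infinity (Theorem 6).
4. On the original instances of [12], where $\tau=1$, independence of β is lost under other standard objectives. For fixed uniform bias, the best factor for the bottleneck objective is exactly $\beta+1$, and the best factor for the $\ell_p$-norm objective is $\Omega(\beta)$ for every fixed $p>1$ (Theorem 4).

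We do not change the known bounds for the sum objective at $\tau=1$.

The lower bounds rest on one construction. When $\tau>1$, a long sequence of short steps can be much cheaper than a single jump between its ends. Without bias this does little harm, since a tour can travel along the sequence twice by visiting alternate vertices. With bias, we can place on the sequence a vertex through which every cheap passage must go. A cheap tour then has to follow a spanning closed trail of an underlying graph, and such trails are hard to find even approximately.

Section 3 presents the construction, Section 4 derives the lower bounds, and Section 5 gives the algorithm.

## 2. Notations and preliminaries

All costs, and the parameters τ and β, are rational. We write $\sigma^*$ for an optimal tour. The cost of a walk is the sum of the costs of its edges, counted with multiplicity.

We shall use an auxiliary multigraph $H$, whose vertices we call *nodes*. A *trail* is a walk without repeated edges, and a single node counts as a trail. A trail is *spanning* if it visits every node. We write $\operatorname{tr}(H)$ for the least number of pairwise edge-disjoint trails that together visit every node of $H$.

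The first lemma combines [12, Lemma 1] with the usual halving argument for the $\triangle_\tau$-inequality (see [6]).

**Lemma 1.** *Let $u,v$ be distinct vertices in the same part, and let $W$ be a walk from $u$ to $v$ with at most $t$ edges. Then $\hat c(u,v)\le\tau^{\lceil\log t\rceil}\hat c(W)$.*

**Proof.** Put $c(x,x)=0$. We claim that $c(x,y)\le\tau^j c(W')$ for every walk $W'$ from $x$ to $y$ with at most $2^j$ edges. This is clear for $j=0$. For $j\ge1$, split $W'$ into two walks with at most $2^{j-1}$ edges each, and apply the $\triangle_\tau$-inequality and induction. The lemma follows because $\hat c(u,v)=c(u,v)$ and $c\le\hat c$. □

For a rational $\theta\ge1$ we need a version of the function $x^{1+\log\theta}$ that takes rational values at rational points. Define $\varphi_\theta(x)=x$ on $[0,1]$ and $\varphi_\theta(2^j)=(2\theta)^j$ for integers $j\ge0$, and let $\varphi_\theta$ be linear on each interval $[2^j,2^{j+1}]$.

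**Lemma 2.** *The function $\varphi=\varphi_\theta$ is increasing and satisfies $\varphi(2x)\le2\theta\varphi(x)$. If $d$ is a metric, then $\varphi\circ d$ satisfies the $\triangle_\theta$-inequality.*

**Proof.** The slope of φ is 1 on $[0,1]$ and $(2\theta-1)\theta^j$ on $[2^j,2^{j+1}]$. Hence φ is increasing and convex. The inequality $\varphi(2x)\le2\theta\varphi(x)$ holds at $x=0,\frac12,1,2,4,\dots$, and both sides are linear between consecutive points of this list. Finally,
$$\varphi(x+y)\le2\theta\,\varphi\!\left(\tfrac{x+y}2\right)\le\theta\,(\varphi(x)+\varphi(y)).\qquad\square$$

Our reductions start from the PCP theorem. We use Dinur's version of nearly linear size, followed by the linear-size occurrence reduction of Papadimitriou and Yannakakis. The bound on the size is needed only in Theorem 2(b).

**Lemma 3.** [8, 14] *There are constants $\varepsilon_0>0$ and $D$, and a polynomial time reduction that maps a 3CNF formula Ψ with $L$ clauses to a 3CNF formula Φ with $M=O(L\operatorname{polylog}L)$ clauses, such that:*

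(a) *every variable occurs at most $D$ times in Φ;*

(b) *if Ψ is satisfiable, then so is Φ;*

(c) *if Ψ is unsatisfiable, then every assignment violates at least $\varepsilon_0M$ clauses of Φ.*

We call the two alternatives the *yes case* and the *no case*. By repeating literals and enlarging $D$, we assume that every clause has exactly three literal occurrences. By taking disjoint copies of Φ, we may assume that $M$ exceeds any given constant.

## 3. Bad instances for polynomial time algorithms

We first turn Φ into a bipartite multigraph, and then turn the multigraph into a partitioned metric space. Costs are assigned in Section 4.

### 3.1. From a formula to a bipartite multigraph

Deciding whether a graph has a spanning closed trail is NP-complete [17]. We need a bipartite version with a linear gap. As in the classical reductions to Hamiltonicity, each variable will choose one of two routes through the clauses.

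The multigraph $H$ has sides $A$ and $B$. The side $A$ consists of a root $z$, a node $x$ for each variable $x$ of Φ, and a node for each of the $3M$ literal occurrences. A *connector* from $u\in A$ to $u'\in A$ has its own *middle node* $w\in B$, and is of one of two kinds:

- a *rigid* connector has one edge $uw$ and one edge $wu'$;
- a *loose* connector has one edge $uw$ and two parallel edges $wu'$.

Join $z$ to each variable node by a rigid connector. In each clause, join the three occurrence nodes pairwise by rigid connectors. Finally, consider each of the two literals of each variable $x$, and let $o_1,\dots,o_j$ ($j\ge0$) be its occurrence nodes. Join consecutive members of the sequence $x,o_1,\dots,o_j,z$ by loose connectors. These connectors form the *chain* of the literal.

The multigraph $H$ is connected. There are at most $3M$ variables, hence at most $6M$ rigid and $9M$ loose connectors. So the number $m$ of edges of $H$ satisfies $M\le m\le39M$.

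**Lemma 4.** *Put $\varepsilon_1=\varepsilon_0/(39(6D+1))$. In the yes case, $H$ has a spanning closed trail. In the no case, $\operatorname{tr}(H)\ge\varepsilon_1m$.*

**Proof.** Suppose Φ has a satisfying assignment. Select both edges of every rigid connector. From each connector in the chain of a true literal, select $uw$ and one copy of $wu'$. From each connector in the chain of a false literal, select the two copies of $wu'$.

Middle nodes and variable nodes now have degree 2, and occurrence nodes have degree 4. Hence $z$ also has even degree. Every variable node is connected to $z$. The occurrence nodes of a clause are connected to one another, and to $z$ through the chain of a true literal. Every middle node has a neighbour in $A$. The selected subgraph is therefore spanning, connected and Eulerian.

Conversely, suppose that $r$ edge-disjoint trails visit all nodes, and let $F$ be the union of their edge sets. The graph $(V(H),F)$ has at most $r$ components. Call a node *faulty* if its degree in $F$ is odd or zero. A faulty node is an end of one of the trails, so there are at most $2r$ faulty nodes.

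Consider a connector whose middle node is not faulty, and so has degree 2. Call the connector *active* if $F$ joins the middle node to both $u$ and $u'$. If it is not active, then it is loose and $F$ contains exactly its two parallel edges. Thus an active connector contributes an odd degree to both $u$ and $u'$, and an inactive one contributes an even degree to both.

Call a variable $x$ *bad* if one of the following nodes is faulty:

- the node $x$, or the middle node of its rigid connector;
- a middle node in one of its two chains;
- an occurrence node, or the middle node of a rigid connector, of a clause containing $x$.

A faulty node makes at most three variables bad. Hence at most $6Dr$ clauses contain a bad variable.

Let $x$ be a variable that is not bad. Its rigid connector is active and its degree is even, so exactly one of its chains starts with an active connector. At each occurrence node of $x$ both rigid connectors are active, so the two loose connectors there are both active or both inactive. It follows that one chain of $x$ is entirely active and the other is entirely inactive. Make the literal with the active chain true. Give the bad variables arbitrary values.

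Now take a violated clause with no bad variable. All loose connectors at its occurrence nodes are inactive. These three nodes therefore lie in a component of $(V(H),F)$ that contains no other node of $A$. So there are at most $r$ such clauses, and the assignment violates at most $(6D+1)r$ clauses in all. In the no case, $r\ge\varepsilon_0M/(6D+1)\ge\varepsilon_1m$. □

From now on we take $M$ large enough that $\varepsilon_1m\ge2$.

### 3.2. From a bipartite multigraph to a partitioned metric

In this subsection $H$ is any connected bipartite multigraph with sides $A,B$ and $m\ge1$ edges. Fix integers $t\ge2$ and $s\ge1$, and a rational $\eta>0$.

Regard each edge $e=ab$, with $a\in A$ and $b\in B$, as a segment of length $2t+s+\eta$. On this segment place

- vertices $a_e^1,\dots,a_e^t$ at distances $1,\dots,t$ from $a$;
- a vertex $g_e$, called the *gate*, at distance $t+s$ from $a$;
- vertices $b_e^1,\dots,b_e^t$ at distances $1,\dots,t$ from $b$.

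The gate is thus at distance $s$ from $a_e^t$ and at distance η from $b_e^t$ along the segment. The nodes of $H$ are not themselves vertices.

Let $V_1$ consist of all vertices $a_e^i$ and all gates, and let $V_2$ consist of all vertices $b_e^i$. Then
$$n=(2t+1)m\le3tm.$$
Let $d$ be the shortest-path metric of the union of the segments. We call $d(u,v)$ the *length* of the edge $(u,v)$ of $G$.

The *star* $S_v$ of a node $v$ is the set of all vertices $v_e^i$ with $e$ incident to $v$. Gates belong to no star. An edge of $G$ is *regular* if it joins two vertices of one star, or if it joins a gate $g_e$ to a vertex in the star of an end of $e$. All other edges are *irregular*.

**Observation 1.** *An irregular edge has length at least $t$, or else it is a cross-edge that is not incident to a gate and has length at least $s+\eta$.*

Indeed, if one end is a gate, then the other end lies on a different segment, and the gate is at distance at least $t$ from every node. If the ends lie in the stars of two different nodes on the same side of $H$, then any route between them passes through a node of the opposite side, at distance at least $t$ from both ends. If they lie in stars on opposite sides, then any route between them covers the stretch from $a_e^t$ to $b_e^t$ of some segment.

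**Lemma 5.** *If $H$ has a spanning closed trail, then $G$ has a Hamiltonian tour with the following properties.*

(i) *Each edge not incident to a gate lies within a star and has length at most 3. There are at most $2tm$ such edges.*

(ii) *Each of the $2m$ edges incident to a gate either lies within $V_1$ and has length at most $s+1$, or is a cross-edge of length at most η.*

**Proof.** Follow the closed trail. For each of its edges, list the $2t+1$ vertices on the segment in the direction of travel.

For each edge $e=ab$ outside the trail, consider the two sequences $a_e^1,\dots,a_e^t,g_e$ and $b_e^1,\dots,b_e^t$. Reorder each by listing its odd positions in increasing order and then its even positions in decreasing order. The reordered sequence belonging to the end $v$ starts at $v_e^1$ and finishes at $v_e^2$. Consecutive terms are at most two positions apart, and the neighbours of the gate are $a_e^{t-1}$ and $a_e^t$. Insert this sequence at one of the visits of the trail to $v$.

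Every vertex is now listed once. A step from one list to the next, at a node $v$, goes from some $v_e^1$ or $v_e^2$ to some $v_f^1$, and has length at most 3. The steps within the lists satisfy (i) and (ii) by construction. □

**Lemma 6.** *Suppose that a Hamiltonian tour of $G$ has exactly $r$ irregular edges. If $r=0$, then $H$ has a spanning closed trail. If $r\ge1$, then $\operatorname{tr}(H)\le r$.*

**Proof.** Delete the irregular edges. This leaves the whole tour if $r=0$, and $r$ paths otherwise. No two gates are adjacent in what remains. Discard every gate that is an end of a path, and then discard the empty paths.

Travel along one of the remaining pieces, keeping track of the node whose star we are in. This node changes only when we pass through a gate $g_e$ from the star of one end of $e$ to the star of the other end. Record $e$ whenever this happens. The result is a walk in $H$, which is closed if $r=0$.

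Each gate is visited only once, so these walks are edge-disjoint trails. Each star is nonempty, so together they visit every node. □

For the multigraph of Section 3.1, Lemmas 4 and 6 show that in the no case every Hamiltonian tour has at least $\varepsilon_1m$ irregular edges.

## 4. Lower bounds on the approximation factor

We now choose costs for which the tour of Lemma 5 is cheap and every irregular edge is expensive.

**Lemma 7.** *Let $1\le\theta\le\tau$ and $\beta\ge1$ be rational, and let $t\ge2$ be a power of two. From Φ one can construct an instance of the* `Biased-`$\triangle_\tau$`-TSP` *with uniform bias β and $n=(2t+1)m$ vertices such that*

(a) *in the yes case, $\hat c(\sigma^*)\le16\,\theta^2\,tm$;*

(b) *in the no case, $\hat c(\sigma^*)\ge\varepsilon_1\,tm\cdot\min\{\tau\beta/\theta,\;t^{\log\theta}\}$.*

*The construction takes time polynomial in $n$ and in the encoding lengths of θ, τ and β.*

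**Proof.** Write $\varphi=\varphi_\theta$, and let $s$ be the least power of two with $\varphi(s)\ge t$. Then $2\le s\le t$, and $\varphi(s)\le2\theta t$ by Lemma 2. Apply Section 3.2 to the multigraph of Section 3.1, with $\eta=1/\beta$. Define
$$c(u,v)=\begin{cases}(\tau/\theta)\,\varphi(d(u,v))&\text{if }(u,v)\text{ is a cross-edge not incident to a gate},\\ \varphi(d(u,v))&\text{otherwise.}\end{cases}$$
We have $\varphi\circ d\le c\le(\tau/\theta)\,\varphi\circ d$. By Lemma 2, $c$ therefore satisfies the $\triangle_\tau$-inequality. Define $\hat c$ by (1).

(a) Take the tour of Lemma 5. An edge of type (i) costs at most $\varphi(4)=4\theta^2$. An edge of type (ii) within $V_1$ costs at most $\varphi(2s)\le4\theta^2t$. A cross-edge of type (ii) costs at most $\beta\varphi(1/\beta)=1$. The total is at most
$$2tm\cdot4\theta^2+2m\cdot4\theta^2t=16\,\theta^2tm.$$

(b) By Observation 1, an irregular edge costs at least $\varphi(t)=t\cdot t^{\log\theta}$, or at least $\beta(\tau/\theta)\varphi(s)\ge t\tau\beta/\theta$. Every tour has at least $\varepsilon_1m$ irregular edges. □

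Consequently, an algorithm distinguishes the yes case from the no case if its approximation factor on these instances is smaller than
$$\frac{\varepsilon_1}{16\,\theta^2}\,\min\left\{\frac{\tau\beta}{\theta},\;t^{\log\theta}\right\}.\tag{2}$$

### 4.1. Lower bound when the bias is fixed

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ such that the following holds for all fixed $\tau>1$ and $\beta\ge1$. The* `Biased-`$\triangle_\tau$`-TSP` *with uniform bias β can be approximated within $4\tau\beta$ in polynomial time, but not within $\varepsilon\tau\beta$ unless* P = NP.

**Proof.** Since $c\le\hat c\le\beta c$, the function $\hat c$ satisfies the $\triangle_{\tau\beta}$-inequality. The algorithm of Bender and Chekuri [4] therefore has factor $4\tau\beta$.

For the lower bound, put $\theta=\min\{\tau,2\}$. As $\theta>1$, there is a power of two $t\ge2$, depending only on τ and β, with $t^{\log\theta}\ge\tau\beta$. The reduction of Lemma 7 runs in polynomial time, and (2) is at least $\varepsilon_1\tau\beta/128$. Take $\varepsilon=\varepsilon_1/256$. □

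Thus, for $\tau>1$, ignoring the partition altogether is optimal up to a constant factor.

### 4.2. Lower bound when the bias is unbounded

**Theorem 2.** *Fix $\tau>1$ and $\delta>0$, and consider the* `Biased-`$\triangle_\tau$`-TSP` *with a uniform bias that is part of the input.*

(a) *A polynomial time algorithm with factor $n^{\gamma-\delta}$ would imply* P = NP.

(b) *A polynomial time algorithm with factor $O((n/\log^{1+\delta}n)^\gamma)$ would imply that satisfiability of 3CNF formulas with $L$ clauses can be decided in time $2^{O(L^{1-\delta'})}$ for some $\delta'>0$.*

**Proof.** Use Lemma 7 with $\theta=\tau$, $t=2^h$ and $\beta=\tau^h=t^\gamma$. Then (2) equals $\varepsilon_1t^\gamma/(16\tau^2)$.

(a) Fix an integer $j\ge1$ with $\gamma/(j+1)<\delta$, and choose $h$ so that $m^j\le t<2m^j$. The reduction is polynomial, and $n\le3t^{1+1/j}$. So (2) is $\Omega(n^{\gamma-\gamma/(j+1)})$, which exceeds $n^{\gamma-\delta}$ for large $m$.

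(b) Put $\kappa=1/(1+\delta/2)$ and $h=\lceil m^\kappa\rceil$. We have $\log n\ge h$ and $\kappa(1+\delta)>1$. Hence
$$\frac{n}{\log^{1+\delta}n}\le\frac{3tm}{m^{\kappa(1+\delta)}}=o(t).$$
For large $m$, the assumed factor is therefore smaller than (2). The reduction and the algorithm together take time $L^{O(1)}+2^{O(m^\kappa)}$. Since $m=O(L\operatorname{polylog}L)$, the claim holds for any positive $\delta'<1-\kappa$. □

For $\tau=2$, the lower bound in (a) holds for the geometric example of Section 1.1.

**Theorem 3.** *Let $V$ be a set of points in the plane, let $c(u,v)=\|u-v\|^2$, and let the uniform bias be part of the input. For every $\delta>0$, no polynomial time algorithm has factor $n^{1-\delta}$ unless* P = NP.

**Proof.** A grid graph is a finite induced subgraph of the integer lattice, and so is bipartite. Hamiltonicity is NP-complete for connected grid graphs of maximum degree 3 [13]. Let $H$ be such a graph, with $m\ge2$ edges. A spanning closed trail of $H$ has degree 2 at every node, so it is a Hamiltonian cycle.

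Fix an integer $j\ge1$. Apply Section 3.2 with $s=m^j$, $t=s^2$ and $\eta=1/s$, and put $\beta=t$. Draw the segments in the plane by scaling the lattice by $2t+s+\eta$. Two distinct segments either meet at an angle of $90^\circ$ or $180^\circ$, or are at distance more than $2t$. Hence
$$\min\{d(u,v)/\sqrt2,\;2t\}\le\|u-v\|\le d(u,v).$$

If $H$ is Hamiltonian, the tour of Lemma 5 costs at most $18tm+2m(s+1)^2\le26tm$, because $\beta\eta^2=1$. Otherwise every tour has an irregular edge, by Lemma 6. By Observation 1, this edge costs at least $\min\{t^2/2,\beta s^2/2\}=t^2/2$.

The ratio of the two bounds is $m^{2j-1}/52$, while $n\le3m^{2j+1}$. For a sufficiently large fixed $j$, the ratio exceeds $n^{1-\delta}$ for all large $m$. □

### 4.3. Lower bounds for the `Biased-TSP` with other objectives

We now return to $\tau=1$. The *bottleneck* objective of a tour σ is $\max_{e\in\sigma}\hat c(e)$, and its $\ell_p$ objective is $(\sum_{e\in\sigma}\hat c(e)^p)^{1/p}$. Without bias, the best factor for the bottleneck objective is 2 unless P = NP [16]. The upper bound below uses the algorithm of [16] unchanged.

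**Theorem 4.** *Consider instances of the* `Biased-TSP` *with a fixed uniform bias $\beta\ge1$.*

(a) *The bottleneck objective can be approximated within $\beta+1$ in polynomial time, and within no smaller constant unless* P = NP.

(b) *For every fixed $p>1$, the $\ell_p$ objective cannot be approximated in polynomial time within a factor smaller than $\varepsilon_1\beta/12$ unless* P = NP.

**Proof.** (a) Let Λ be the least value for which the edges of cost at most Λ form a 2-connected spanning subgraph. Then Λ is at most the optimum. The square of a 2-connected graph has a Hamiltonian cycle [9], and one can be found in polynomial time (see [2]).

An edge $(u,v)$ of this cycle either costs at most Λ, or short-cuts two edges $(u,w),(w,v)$ of cost at most Λ each. Consider the second case. If $u,v$ lie in the same part, then $\hat c(u,v)\le2\Lambda\le(\beta+1)\Lambda$. Otherwise exactly one of the two edges is a cross-edge, and
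$$\hat c(u,v)\le\beta c(u,w)+\beta c(w,v)\le(\beta+1)\Lambda.$$

For the lower bound, use the construction of Section 3 with $c=d$, a fixed $s\ge2$, $\eta=s/\beta$ and $t=\lceil(\beta+1)s\rceil$. In the yes case, Lemma 5 gives a tour with bottleneck at most $s+1$. In the no case, every tour has an irregular edge, which costs at least $\min\{t,\beta(s+\eta)\}=(\beta+1)s$. The ratio tends to $\beta+1$ as $s$ grows.

(b) Use $c=d$, a fixed $t\ge2$ with $t^{1-1/p}\ge\beta$, $s=\lceil t^{1/p}\rceil$ and $\eta=1/\beta$. Since $s+1\le3t^{1/p}$, the sum of the $p$-th powers of the costs along the tour of Lemma 5 is at most $4\cdot3^ptm$. An irregular edge costs at least $\min\{t,\beta s\}\ge\beta t^{1/p}$. So in the no case this sum is at least $\varepsilon_1\beta^ptm$ for every tour. The ratio of the objectives is at least $(\varepsilon_1/4)^{1/p}\beta/3\ge\varepsilon_1\beta/12$. □

## 5. Approximation algorithm for `Biased-`$\triangle_\tau$`-TSP`

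In this section we show that the exponent γ in Theorem 2 is the right one. The bias factors are now arbitrary. Fix an integer $t$ with $1\le t\le n$, and put $\lambda=\tau^{\lceil\log t\rceil}\le\tau t^\gamma$.

The algorithm divides $V$ into $O(n/t)$ clusters, within which short-cuts lose only the factor λ. It then finds a cheapest cycle on $O(n/t)$ vertices into which the rest of each cluster can be inserted. The idea of compressing an optimal tour so that each set is either kept whole or keeps an inner edge is due to Zhao et al. [20]. They apply it to $k$ metric parts and obtain a cycle on $O(2^kk!)$ vertices. Here we need a size linear in the number of clusters, and short-cuts that skip few edges.

Let $T^*$ be a minimum spanning tree for $\hat c$. Write an Eulerian tour of the doubled tree as a sequence of $2n-2$ vertices, and cut it into $\lceil(2n-2)/t\rceil\le3n/t$ *blocks* of at most $t$ consecutive terms. Assign each vertex to the block of its first occurrence. For each block and each part, the vertices of that part assigned to that block form a *cluster*, provided there are any. The number of clusters is $q\le6n/t$.

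Order each cluster $X$ by first occurrence, and let $\ell(X)$ be the cost of the walk formed by its block. Each block yields at most two clusters, so
$$\sum_X\ell(X)\le4\,\hat c(T^*)\le4\,\hat c(\sigma^*).\tag{3}$$
By Lemma 1, any vertices $x_1<\dots<x_j$ of $X$ satisfy
$$\sum_{i=1}^{j-1}\hat c(x_i,x_{i+1})\le\lambda\,\ell(X).\tag{4}$$

**Definition 1** *(Skeleton).* A cluster is *small* if it has at most four vertices, and *large* otherwise. Put $K=\min\{n,\lfloor120n/t\rfloor\}$. A *skeleton* is a cycle of $G$ on at most $K$ vertices that contains every vertex of every small cluster and, for every large cluster, an edge with both ends in that cluster.

---

**Algorithm 1:** Algorithm for `Biased-`$\triangle_\tau$`-TSP`.

**Input:** $(G,\mathcal P,\hat c)$ and an integer $1\le t\le n$.
**Output:** A Hamiltonian tour σ.

1. Compute $T^*$ and the ordered clusters.
2. Find a skeleton σ of minimum cost.
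3. For each large cluster $X$ not contained in σ, let $x_1<\dots<x_j$ be its missing vertices. Choose an edge $(u,v)$ of σ within $X$, and replace it by the path $(u,x_1,\dots,x_j,v)$.
4. Return σ.

---

**Lemma 8.** *There is a skeleton of cost at most $10\,\tau^2\lambda\,\hat c(\sigma^*)$.*

**Proof.** Orient $\sigma^*$, and write $v^+$ for the successor of $v$. For each large cluster $X$ choose a set $R_X\subseteq X$ as follows. If some $v\in X$ has $v^+\in X$, let $R_X=\{v\}$. Otherwise let $R_X$ consist of three vertices whose successors lie in a common part. Such vertices exist because $|X|\ge5$.

Mark the vertices of the small clusters, the vertices of the sets $R_X$, and the successors of the latter. Mark at most $3n/t$ further vertices, so that there are at least three marks and consecutive marks are at most $t$ edges apart on $\sigma^*$. There are at most $6q+3n/t\le39n/t$ marks.

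Let $P$ be the subpath of $\sigma^*$ from a marked vertex $u$ to the next marked vertex $v$. If $u$ and $v$ lie in the same part, replace $P$ by the edge $(u,v)$. Otherwise let $(x,y)$ be the first cross-edge of $P$, and replace $P$ by $(u,x,y,v)$, omitting repetitions. Here $u,x$ lie in one part and $y,v$ lie in the other. By Lemma 1, the replacement costs at most $\lambda\hat c(P)$ in both cases.

We obtain a cycle $C$ on at most $117n/t$ vertices, and hence on at most $K$ vertices, with $\hat c(C)\le\lambda\hat c(\sigma^*)$. It contains all marked vertices and all edges $(v,v^+)$ with $v\in R_X$.

It remains to create an inner edge in each cluster $X$ with $|R_X|=3$. We treat these clusters one at a time. The step for $X$ removes only edges $(v,v^+)$ with $v\in R_X$, and these join different clusters. So no edge within a cluster is ever removed, and the three edges belonging to $R_X$ are still present when $X$ is treated.

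Traverse the current cycle. Among these three edges, two are both traversed out of $X$ or both traversed into $X$. After reversing the traversal if necessary, we may assume that they are traversed from $u$ to $u^+$ and from $v$ to $v^+$. These four vertices are distinct, since $u^+,v^+\notin X$. Replace the two edges by $(u,v)$ and $(u^+,v^+)$. This reverses the portion from $u^+$ to $v$, and gives a cycle on the same vertex set with an edge within $X$.

By (4), $\hat c(u,v)\le\lambda\ell(X)$. The vertices $u^+$ and $v^+$ lie in the same part, so Lemma 1 applied to the walk $(u^+,u,v,v^+)$ gives
$$\hat c(u^+,v^+)\le\tau^2\big(\hat c(u,u^+)+\lambda\ell(X)+\hat c(v,v^+)\big).$$
The edges removed in these steps are distinct edges of $\sigma^*$. By (3), the final cycle therefore costs at most
$$\big(\lambda+4(1+\tau^2)\lambda+\tau^2\big)\,\hat c(\sigma^*)\le10\,\tau^2\lambda\,\hat c(\sigma^*).\qquad\square$$

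**Lemma 9.** *A skeleton of minimum cost can be found in time $2^{O(n/t)}$ times a polynomial in the input size.*

**Proof.** We use the colour-coding method of Alon, Yuster and Zwick [1]. In time $2^{O(K)}n^{O(1)}$ one can construct a family of maps $V\to\{1,\dots,K\}$ such that every set of at most $K$ vertices receives distinct colours under some map of the family.

A skeleton must meet at most $4q$ *requirements*: one for each vertex of a small cluster and one for each large cluster. Fix a map of the family. For vertices $u,v$, a set $Q$ of colours and a set $R$ of requirements, compute a cheapest path from $u$ to $v$ that uses each colour of $Q$ once, uses no other colour, and meets exactly the requirements in $R$.

When a vertex of a new colour is appended to such a path, the new sets $Q$ and $R$ depend only on the old sets and the appended edge. Hence dynamic programming in increasing order of $|Q|$ fills this table, which has at most $n^22^{K+4q}$ entries.

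Close each path with $|Q|\ge3$ by the edge $(v,u)$. Among the resulting cycles that meet all requirements, keep the cheapest over all maps. Every skeleton has distinct colours under some map, so the cycle kept is a skeleton of minimum cost. Finally, $K+4q=O(n/t)$. □

Lemmas 8 and 9 yield the upper bound.

**Theorem 5.** *Algorithm 1 approximates the* `Biased-`$\triangle_\tau$`-TSP` *within $22\,\tau^3t^\gamma$, in time $2^{O(n/t)}$ times a polynomial in the input size. In particular, for fixed τ, the problem can be approximated within $O((n/\log n)^\gamma)$ in polynomial time.*

**Proof.** Step 3 inserts every missing vertex once, so the output is a Hamiltonian tour. By (4), each of $(u,x_1)$, $(x_1,\dots,x_j)$ and $(x_j,v)$ costs at most $\lambda\ell(X)$. By (3), Step 3 therefore adds at most $12\lambda\hat c(\sigma^*)$. Together with Lemma 8, this gives
$$\hat c(\sigma)\le22\,\tau^2\lambda\,\hat c(\sigma^*)\le22\,\tau^3t^\gamma\,\hat c(\sigma^*).$$
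Lemma 9 gives the running time. For the last statement, take $t=\lceil n/\log n\rceil$. □

By Theorem 2(b), even the power of the logarithm in this factor cannot be raised, unless satisfiability of 3CNF formulas can be decided in time $2^{O(L^{1-\delta'})}$ for some $\delta'>0$.

**Remark 1.** The lower bounds of Theorems 1–3 need violations of the triangle inequality within the parts. Suppose that $c$ satisfies the $\triangle_\tau$-inequality and is a metric on each of $V_1$ and $V_2$. Consider a walk between two vertices of $V_1$. Each excursion into $V_2$ can be shortened to at most three edges without increasing its $c$-cost, and then short-cut at the loss of a factor $\tau^2$. The resulting walk lies in $V_1$ and can be short-cut without further loss. The same holds with the parts exchanged. So Lemma 1 holds with the factor $\tau^2$ for walks of any length. The proof of Theorem 5, with $t=n$ and $\lambda=\tau^2$, then gives the factor $22\tau^4$.

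Lemma 7 and Theorem 5 together locate the point at which a constant factor is lost.

**Theorem 6.** *Let $\tau(n)\ge1$ be rational and computable in time polynomial in $n$. Consider the instances, with arbitrary bias, in which the unscaled costs on $n$ vertices satisfy the $\triangle_{\tau(n)}$-inequality.*

(a) *If $(\tau(n)-1)\log n$ is bounded, then there is a polynomial time constant factor algorithm.*

(b) *If $(\tau(n)-1)\log n\to\infty$, then there is none unless* P = NP*, even for uniform bias.*

**Proof.** (a) Run Algorithm 1 with $t=n$. Its factor is $22\,\tau^{3+\log n}\le22\,e^{(\tau-1)(3+\log n)}$, which is bounded.

(b) Choose a power of two $t$ with $m\le t<2m$, and put $n=(2t+1)m\le3t^2$. Apply Lemma 7 with $\tau=\tau(n)$, $\theta=\min\{\tau(n),2\}$ and $\beta=t$. Then (2) is at least $\varepsilon_1t^{\log\theta}/64$. Since $\log\theta\ge\theta-1$ on $[1,2]$,
$$\log\big(t^{\log\theta}\big)\ge\tfrac12\min\{\tau(n)-1,\,1\}\,\log(n/3),$$
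and the right side tends to infinity. So (2) exceeds any given constant for large $m$. □

## 6. Conclusion

Assuming P ≠ NP, the constant factor theorem of Mohan et al. extends to the $\triangle_\tau$-inequality when $\tau=1+O(1/\log n)$ and fails when $\tau=1+\omega(1/\log n)$. For fixed $\tau>1$, the best factor is $\Theta(\tau\beta)$ under a fixed uniform bias, and it grows polynomially in $n$ with exponent $\log\tau$ under unbounded bias.

For $\tau=1$ and the sum objective, we know of no lower bound beyond those inherited from the metric TSP, which has no approximation scheme unless P = NP [15]. Our construction does not separate the two problems, because at $\tau=1$ the jump along a segment costs no more than the walk along it. It would be interesting to decide whether the `Biased-TSP` is strictly harder to approximate than the metric TSP.
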